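\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\pto}{\stackrel{p}{\to}}
\newcommand{\restate}[2]{\medskip\noindent\textbf{#1.} \emph{#2}}

\title{Consistency of Conditional Distributional Treatment Effect Estimators with a Single Kernel Mean Embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of universal consistency for the kernel estimator of the conditional distributional treatment effect (CoDiTE) of \citet{park2021}. The squared loss is an affine function of one feature of the data. Once the empirical mean of that feature is within $\lambda$ of its expectation, the ridge penalty absorbs the sampling error, and consistency follows from one chain of three inequalities. No population ridge solution, spectral theory or stability analysis is needed. The same argument covers their test statistic and their U-statistic regression. We also show that the original theorem tacitly needs more than $0<e(X)<1$ from the propensity score. It holds when $e$ is bounded away from $0$ and $1$, it can fail otherwise, and it holds in all cases if the estimator is clipped.
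\end{abstract}

\section{Introduction}
A treatment can alter the spread or shape of an outcome, and can do so differently for different individuals. \citet{park2021} measure this by the maximum mean discrepancy (MMD) between the two conditional outcome distributions, and estimate it by fitting a conditional mean embedding (CME) in each treatment arm. Doubly robust variants have since been developed \citep{anancharoenkij2026,jain2026,moskvichev2026}.

The main guarantee for the original estimator is universal consistency \citep[Theorem 4.2]{park2021}. Its proof is a reduction to a theorem on vector-valued regression, which \citet{park2020b} establish with integral operators and the spectral theorem. A second operator argument is given for U-statistic regression \citep[Theorem 5.2]{park2021}.

We replace both arguments by one deterministic inequality, Lemma \ref{Lkey}, which we prove from scratch. Probability enters only through the variance of an average.

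\subsection{Problem Set-Up: Treatment Arms and Overlap}
Let $X\in\cX$ be the covariates, $Z\in\{0,1\}$ the treatment and $Y_0,Y_1\in\mathcal{Y}$ the potential outcomes. The data are $n$ independent copies $(x_i,z_i,y_i)$ of $(X,Z,Y_Z)$. Put $e(X)=P(Z=1\mid X)$ and $w=\min(e,1-e)$. The standing assumptions are those of \citet{park2021}:
\begin{description}
\item[unconfoundedness] $Z$ and $(Y_0,Y_1)$ are independent given $X$;
\item[overlap] $w(X)>0$ almost surely.
\end{description}
We call the overlap \emph{strict} if $w(X)\geq\eta$ almost surely for some constant $\eta>0$. Let $Q_z$ be the law of $X$ given $Z=z$. Bayes' rule gives $P(Z=z\mid X=x)\,dP_X(x)=P(Z=z)\,dQ_z(x)$, so
\begin{equation}\label{Ebayes}
w\,dP_X\leq dQ_z,\qquad z=0,1.
\end{equation}
Given the labels $z_1,\dots,z_n$, the observations $(x^z_i,y^z_i)_{i=1}^{n_z}$ in arm $z$ are i.i.d., with the law of $(X,Y_z)$ given $Z=z$. Limits as $n_0,n_1\to\infty$ are proved conditionally on the labels. They then hold unconditionally as $n\to\infty$ by dominated convergence, because $n_0,n_1\to\infty$ almost surely.

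\subsection{Related Work \& Summary of Contributions}
Universal consistency of the CME estimator was shown by \citet{park2020a}. Analyses of kernel ridge regression fall into three groups, according to what they compare: (i) the estimator and the population ridge solution, (ii) estimators fitted on neighbouring samples, and (iii) the empirical and population risks.

Group (i) includes \citet{smale2007}, \citet{christmann2007} and \citet{park2020b}. One constructs the population solution, derives its first-order condition, and bounds the estimation and approximation errors separately. Under further assumptions this route gives optimal rates \citep{li2022}. Group (ii) combines a perturbation bound for the fitted function with exchangeability \citep{bousquet2002,zhang2003,mourtada2022}, and in the scalar i.i.d.\ case it allows smaller regularisation than we do.

Our proof belongs to group (iii), and its ingredients are known. \citet{staib2019} bound the generalisation gap of Gaussian kernel ridge regression by an MMD times an RKHS norm of the loss. \citet{kostic2022} write the gap as a linear function of covariance errors and bound it over balls of Hilbert--Schmidt operators. The closest work is \citet{luise2019}, who compare risks in this way for penalised estimators, with trace-norm and Hilbert--Schmidt penalties, when the regression function lies in the model. We claim neither the linearisation of the loss nor the use of the penalty to absorb the gap as new. On overlap, \citet{ma2023} show that ridge regression tolerates square-integrable density ratios when the regression function lies in the RKHS, which is not assumed here.

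\paragraph{Summary of Contributions}
We show that the comparison in (iii), made on a single event and against an arbitrary competitor, is all that universal consistency requires. It covers the whole range of regularisation parameters in \citet{park2021}, with no smoothness assumption. Since the comparison is deterministic, it applies unchanged to the dependent tuples of U-statistic regression. We obtain their three consistency results (Theorems 4.2, 4.5 and 5.2) in this way, with the overlap requirement made explicit. A counterexample shows that this correction is needed.

\section{Preliminaries}
This section fixes notation and records the variance bound that we use. As usual for mean embeddings, Hilbert spaces are real and separable, and feature maps are measurable.

\subsection{Kernels and Hilbert--Schmidt Operators}
Let $k$ be a kernel on $\cX$ with $\kappa=\sup_xk(x,x)<\infty$, reproducing kernel Hilbert space (RKHS) $\cH_k$ and feature map $\phi(x)=k(x,\cdot)$. Let $\cH$ be another Hilbert space. Operators always carry the Hilbert--Schmidt inner product and norm, and $v\otimes u$ is the operator $f\mapsto\langle u,f\rangle v$. We use the elementary relations
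\begin{equation}\label{Ehs}
\langle A,v\otimes u\rangle=\langle Au,v\rangle,\qquad\|v\otimes u\|=\|v\|\|u\|,\qquad\|A^*A\|\leq\|A\|^2.
\end{equation}
Each $A\in\HS(\cH_k,\cH)$ defines a function $A\phi:x\mapsto A\phi(x)$. We write $\|\cdot\|_Q$ for the norm of $L^2(Q;\cH)$.

The kernel $k\,\Id$ is \emph{universal} if its $\cH$-valued RKHS consists of continuous functions vanishing at infinity and is dense in $L^2(Q;\cH)$ for every probability measure $Q$ \citep{carmeli2010}. Every member of that RKHS is a uniform limit of finite sums $\sum_ik(x_i,\cdot)v_i=(\sum_iv_i\otimes\phi(x_i))\phi$. So universality makes the functions $A\phi$ dense in $L^2(Q;\cH)$, and this is the only consequence of it that we use.

\subsection{U-Statistics}
Let $S_1,\dots,S_m$ be i.i.d.\ and fix $r\leq m$. For $I=\{i_1<\dots<i_r\}\subseteq\{1,\dots,m\}$, write $S_I=(S_{i_1},\dots,S_{i_r})$. The next lemma is a crude form of the variance formula of \citet{hoeffding1948}. Section \ref{Scodite} needs only the case $r=1$, which is the variance of a sample mean.

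\begin{lemma}\label{Lvar}
If $T_I=g(S_I)$ takes values in a Hilbert space and $\E\|T_I\|^2\leq s^2<\infty$, then the average $\bar T$ of the $\binom mr$ variables $T_I$ satisfies $\E\|\bar T-\E\bar T\|^2\leq r^2s^2/m$.
\end{lemma}
Appendix \ref{Sproofs} contains full proofs of all statements.

\section{Ridge Regression via One Mean Embedding}\label{Sridge}
Let $(X,V)$ take values in $\cX\times\cH$, with $X\sim Q$, $\E\|V\|^2<\infty$ and $F(X)=\E[V\mid X]$. Given any points $(x_i,v_i)_{i=1}^N$ and $\lambda>0$, the ridge estimate of $F$ is $\hat A\phi$, where
\begin{equation}\label{Eridge}
\hat A=\sum_{i=1}^Nc_i\otimes\phi(x_i),\qquad\sum_{j=1}^Nk(x_i,x_j)c_j+N\lambda c_i=v_i\quad(1\leq i\leq N).
\end{equation}
We measure the quality of the data by one number, the error of an empirical mean embedding:
\[
\Delta=\Big\|\frac1N\sum_{i=1}^N\Phi(x_i,v_i)-\E\Phi(X,V)\Big\|,\qquad\Phi(x,v)=\big(\phi(x)\otimes\phi(x),\;v\otimes\phi(x)\big).
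\]
Here $\Phi$ takes values in the Hilbert space $\HS(\cH_k,\cH_k)\oplus\HS(\cH_k,\cH)$.

\begin{lemma}\label{Lkey}
If $\Delta\leq\lambda$, then for every $A\in\HS(\cH_k,\cH)$,
\[
\|\hat A\phi-F\|_Q^2\leq\|A\phi-F\|_Q^2+2\lambda(\|A\|^2+2).
\]
\end{lemma}
The reason is that, up to terms free of $A$, the empirical and population risks differ by at most $\Delta(\|A\|^2+2)$. When $\Delta\leq\lambda$, ridge regression therefore minimises an upper bound on the population risk. By Lemma \ref{Lvar}, $\Delta$ is of order $m^{-1/2}$, which gives the following.

\begin{corollary}\label{Cridge}
Let $k\,\Id$ be bounded and universal, and fix $r$. Let the data be the $\binom mr$ points $g(S_I)$, for a fixed map $g$ such that $g(S_I)$ has the law of $(X,V)$. If $\lambda_m\to0$ and $\sqrt m\,\lambda_m\to\infty$, then $\|\hat A\phi-F\|_Q\pto0$.
\end{corollary}

\section{Consistency of the MMD-Based CoDiTE}\label{Scodite}
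We now return to treatment effects. Let $l$ be a kernel on $\mathcal{Y}$ with RKHS $\cH$. The CMEs and the CoDiTE are
\[
\mu_z(X)=\E[l(Y_z,\cdot)\mid X],\qquad U(x)=\|\mu_1(x)-\mu_0(x)\|.
\]

\subsection{Estimation and Consistency}
Take kernels $k_0,k_1$ on $\cX$, with feature maps $\phi_0,\phi_1$. Let $\hat\mu_z=\hat A_z\phi_z$ be the estimate \eqref{Eridge} with kernel $k_z$, parameter $\lambda^z_{n_z}$ and data $(x^z_i,l(y^z_i,\cdot))_{i=1}^{n_z}$. This is the estimator in \citet[Eqn.\ (2)]{park2021}. The plug-in estimate and its error are
\[
\hat U(x)=\|\hat\mu_1(x)-\hat\mu_0(x)\|,\qquad\psi(\hat U)=\int(\hat U-U)^2\,dP_X.
\]

\begin{theorem}[Universal consistency]\label{Tmain}
Let $k_0,k_1,l$ be bounded, let $k_0\Id$ and $k_1\Id$ be universal, and let $\lambda^z_m\to0$ and $\sqrt m\,\lambda^z_m\to\infty$ for $z=0,1$. Put $b=\sup_y\sqrt{l(y,y)}$. As $n_0,n_1\to\infty$:
\begin{enumerate}
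\item[(a)] $\|\hat\mu_z-\mu_z\|_{Q_z}\pto0$ for $z=0,1$, and $\int(\hat U-U)^2w\,dP_X\pto0$;
\item[(b)] $\psi(\hat U)\pto0$ if the overlap is strict;
\item[(c)] $\psi(\min(\hat U,2b))\pto0$ whether or not the overlap is strict.
\end{enumerate}
\end{theorem}

Part (b) is Theorem 4.2 of \citet{park2021}, where strictness is not stated. Their proof applies regression consistency to errors integrated against $P_X$, although arm $z$ is sampled from $Q_z$. The result they cite gives the first assertion of (a), and strict overlap justifies the change of measure. We do not prove (b) under overlap alone, because that statement is false.

\begin{proposition}\label{Pcounter}
There is an example satisfying unconfoundedness, overlap and the hypotheses of Theorem \ref{Tmain} in which $\psi(\hat U)\pto\infty$ along a sequence of sample sizes.
\end{proposition}

\subsection{The Test Statistic}
To test for the presence of an effect, \citet{park2021} estimate $t=\int U^2dP_X$ by $\hat t=\frac1n\sum_{i=1}^n\hat U(x_i)^2$. The same covariates are used for fitting and for averaging. The linearisation behind Lemma \ref{Lkey} handles this dependence and yields their Theorem 4.5.

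\begin{theorem}\label{Ttest}
In the setting of Theorem \ref{Tmain}(b), $\hat t\pto t$ as $n\to\infty$.
\end{theorem}

\section{Consistency of U-Statistic Regression}
Conditional variances and similar quantities can be estimated by regressing on tuples. Let $(X_i,Y_i)_{i=1}^m$ be i.i.d.\ with $X_i\sim Q$, for instance the observations in one arm. Let $h:\mathcal{Y}^r\to\mathbb{R}$ satisfy $\E h(Y_1,\dots,Y_r)^2<\infty$. This says that the least-squares risk is finite, which the original proof also requires. The target is
\[
F(X_1,\dots,X_r)=\E[h(Y_1,\dots,Y_r)\mid X_1,\dots,X_r].
\]
With $k^r$ the $r$-fold product kernel on $\cX^r$, the estimate $\hat F$ of \citet[Eqn.\ (4)]{park2021} minimises
\[
\binom mr^{-1}\sum_I\big(f(X_I)-h(Y_I)\big)^2+\lambda_m\|f\|^2\qquad\text{over }f\in\cH_{k^r}.
\]

\begin{theorem}\label{Tu}
If $k^r$ is bounded and universal, $\lambda_m\to0$ and $\sqrt m\,\lambda_m\to\infty$, then $\|\hat F-F\|_{Q^r}\pto0$.
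\end{theorem}
This is their Theorem 5.2, with the error measured under the law of the sample as in their proof. For $Q=Q_z$ and strict overlap, \eqref{Ebayes} gives $P_X^r\leq\eta^{-r}Q_z^r$, so convergence holds under $P_X^r$ as well. The original proof uses the variance factor $\binom mr^{-1}$, which omits the correlation between overlapping tuples. The factor $r^2/m$ of Lemma \ref{Lvar} accounts for it and is enough.

\section{Discussion \& Conclusion}
The proof of Theorem \ref{Tmain} rests on the Cauchy--Schwarz inequality, the variance of a mean, and the fact that the estimator minimises its objective. Compared with group (i), it dispenses with the population ridge solution, its first-order condition, the inclusion and sampling operators, and the resolvent bound. Compared with group (ii), it never refits the estimator or bounds the distance between two minimisers. Within group (iii), it needs no ball of prescribed radius and no exponential concentration inequality. It also explains the condition $\sqrt m\,\lambda_m\to\infty$: the penalty should exceed the error of one mean embedding.

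The argument has limits. It uses the form $k\,\Id$ of the kernel, whereas \citet{park2020b} treat general bounded operator-valued kernels, and it does not aim at optimal rates. Neither point affects the theorems considered here.

\appendix
\section{Proofs}\label{Sproofs}
The first four proofs make up the entire proof of the main theorem.

\restate{Lemma \ref{Lvar}}{If $\E\|T_I\|^2\leq s^2$, then $\E\|\bar T-\E\bar T\|^2\leq r^2s^2/m$.}
\begin{proof}
The left side is the average of $\E\langle T_I-\E T_I,T_J-\E T_J\rangle$ over all pairs $(I,J)$. By independence, a term vanishes when $I\cap J=\emptyset$. By Cauchy--Schwarz, every term is at most $s^2$. A given index lies in a fraction $r/m$ of the sets $J$, so at most a fraction $r^2/m$ of them meet a given $I$.
\end{proof}

\restate{Lemma \ref{Lkey}}{If $\Delta\leq\lambda$, then $\|\hat A\phi-F\|_Q^2\leq\|A\phi-F\|_Q^2+2\lambda(\|A\|^2+2)$ for every $A$.}
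\begin{proof}
By \eqref{Ehs},
\[
\|A\phi(x)-v\|^2-\|v\|^2=\big\langle(A^*A,-2A),\Phi(x,v)\big\rangle,
\]
and $\|(A^*A,-2A)\|\leq(\|A\|^4+4\|A\|^2)^{1/2}\leq\|A\|^2+2$. Let $\hat L(A)$ be the average of the displayed quantity over the data, and let $L(A)$ be its expectation at $(X,V)$. Conditioning on $X$ gives $L(A)=\|A\phi-F\|_Q^2-\|F\|_Q^2$. Cauchy--Schwarz and $\Delta\leq\lambda$ give
\[
|\hat L(A)-L(A)|\leq\lambda(\|A\|^2+2)\qquad\text{for all }A.
\]
Since $\hat A$ minimises $J(A)=\hat L(A)+\lambda\|A\|^2$,
\[
L(\hat A)\leq\hat L(\hat A)+\lambda(\|\hat A\|^2+2)\leq\hat L(A)+\lambda(\|A\|^2+2)\leq L(A)+2\lambda(\|A\|^2+2).
\]
Adding $\|F\|_Q^2$ gives the claim.

The minimising property is standard \citep{micchelli2005}, and we check it for completeness. By \eqref{Eridge}, $\hat A\phi(x_i)-v_i=-N\lambda c_i$. So the part of $J(\hat A+B)$ that is linear in $B$ equals $-2\lambda\sum_i\langle c_i,B\phi(x_i)\rangle+2\lambda\langle\hat A,B\rangle=0$, and hence
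\begin{equation}\label{Emin}
J(\hat A+B)\geq J(\hat A)+\lambda\|B\|^2
\end{equation}
for every $B$.
\end{proof}

\restate{Corollary \ref{Cridge}}{For a bounded universal kernel, $\lambda_m\to0$ and $\sqrt m\,\lambda_m\to\infty$ imply $\|\hat A\phi-F\|_Q\pto0$.}
\begin{proof}
Given $\epsilon>0$, universality provides an $A$ with $\|A\phi-F\|_Q^2\leq\epsilon/2$. For large $m$ we also have $2\lambda_m(\|A\|^2+2)\leq\epsilon/2$. Since $\|\Phi(x,v)\|^2\leq\kappa^2+\kappa\|v\|^2$, Lemma \ref{Lkey}, Markov's inequality and Lemma \ref{Lvar} then give
\[
P\big(\|\hat A\phi-F\|_Q^2>\epsilon\big)\leq P(\Delta>\lambda_m)\leq\frac{r^2(\kappa^2+\kappa\,\E\|V\|^2)}{m\lambda_m^2}\to0.\qedhere
\]
\end{proof}

\restate{Theorem \ref{Tmain}}{(a) $\|\hat\mu_z-\mu_z\|_{Q_z}\pto0$ and $\int(\hat U-U)^2w\,dP_X\pto0$. (b) Under strict overlap, $\psi(\hat U)\pto0$. (c) In all cases, $\psi(\min(\hat U,2b))\pto0$.}
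\begin{proof}
(a) By unconfoundedness, $\mu_z$ is the regression function of $l(Y_z,\cdot)$ on $X$ within arm $z$. Corollary \ref{Cridge} with $r=1$ gives the first assertion. Pointwise, $|\hat U-U|\leq\|\hat\mu_0-\mu_0\|+\|\hat\mu_1-\mu_1\|$, so by \eqref{Ebayes},
\[
D:=\int(\hat U-U)^2w\,dP_X\leq2\|\hat\mu_0-\mu_0\|_{Q_0}^2+2\|\hat\mu_1-\mu_1\|_{Q_1}^2\pto0.
\]

(b) If $w\geq\eta$, then $\psi(\hat U)\leq D/\eta$.

(c) As $0\leq U\leq2b$, the clipped estimate has pointwise error at most $\min(|\hat U-U|,2b)$. Hence, for every $\eta>0$,
\[
\psi(\min(\hat U,2b))\leq D/\eta+4b^2P(w(X)<\eta).
\]
Let $n_0,n_1\to\infty$ and then $\eta\to0$.
\end{proof}

\restate{Proposition \ref{Pcounter}}{Without strict overlap, $\psi(\hat U)$ can diverge in probability along a sequence of sample sizes.}
\begin{proof}
Let $\cX=\{p_j,q_j:j\geq1\}$ be discrete, with
\[
P(X=p_j)=P(X=q_j)=2^{-j-1},\qquad e(p_j)=\tfrac12,\qquad e(q_j)=1-2^{-24j}.
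\]
Let $Y_0=Y_1=0$. Then unconfoundedness and overlap hold, and $U=0$. Take $l$ Gaussian, so that $\|l(0,\cdot)\|=1$, and take $\lambda^z_m=m^{-1/4}$. For an orthonormal family $\{u_j,u'_j:j\geq1\}$, set
\[
\xi(p_j)=4^{-j}u_j,\qquad\xi(q_j)=2^{-j}(u_j+u'_j),
\]
and let $k_0(x,x')=\langle\xi(x),\xi(x')\rangle$ and $k_1(x,x')=\mathbf{1}\{x=x'\}$.

Both kernels are bounded. The RKHS of $k_1\Id$ is $\ell^2(\cX;\cH)$. The RKHS of $k_0\Id$ consists of the functions $A\xi$ with $A$ Hilbert--Schmidt, and these vanish at infinity because $\xi$ does. The choices $A=v\otimes4^j(u_j-u'_j)$ and $A=v\otimes2^ju'_j$ give $v\mathbf{1}_{\{p_j\}}$ and $v\mathbf{1}_{\{q_j\}}$. Both spaces thus contain all finitely supported functions, so both kernels are universal.

Take $n=2^{24j}$ with $j\geq3$. The expected number of controls at $q_j$ is $2^{-j-1}$. The number $M$ of controls at $p_j$ is binomial with mean $2^{23j-2}$. By the inequalities of Markov and Chebyshev, the following event has probability tending to $1$ as $j\to\infty$: there is no control at $q_j$, $M\geq2^{23j-3}$, and $n_1\geq1$.

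On this event, the controls at $p_j$ form a diagonal block of the Gram matrix with all entries $16^{-j}$. They are the only controls $x$ with $k_0(x,q_j)\neq0$, and $k_0(p_j,q_j)=8^{-j}$. Solving \eqref{Eridge} on that block gives
\[
\|\hat\mu_0(q_j)\|=\frac{8^{-j}M}{16^{-j}M+n_0^{3/4}}\geq2^{j-1},
\]
because $n_0^{3/4}\leq2^{18j}\leq2^{19j-3}\leq16^{-j}M$. If $M'$ treated units lie at $q_j$, then $\|\hat\mu_1(q_j)\|=M'/(M'+n_1^{3/4})\leq1$. Therefore
\[
\psi(\hat U)\geq P(X=q_j)\,\hat U(q_j)^2\geq2^{-j-1}(2^{j-1}-1)^2\to\infty.\qedhere
\]
\end{proof}

\restate{Theorem \ref{Ttest}}{In the setting of Theorem \ref{Tmain}(b), $\hat t\pto t$.}
\begin{proof}
Put $\phi=(\phi_0,\phi_1)$ and $B(f_0,f_1)=\hat A_1f_1-\hat A_0f_0$, so that $\hat U(x)^2=\langle B^*B,\phi(x)\otimes\phi(x)\rangle$. In each arm, $J(\hat A_z)\leq J(0)=0$ and $\hat L\geq-b^2$. Hence
\[
\|B\|^2=\|\hat A_0\|^2+\|\hat A_1\|^2\leq b^2/\lambda^0_{n_0}+b^2/\lambda^1_{n_1}=o(\sqrt n)\qquad\text{almost surely}.
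\]
By Cauchy--Schwarz and Lemma \ref{Lvar}, applied to the i.i.d.\ covariates $x_1,\dots,x_n$,
\[
\Big|\hat t-\int\hat U^2dP_X\Big|\leq\|B\|^2\,\Big\|\frac1n\sum_{i=1}^n\phi(x_i)\otimes\phi(x_i)-\E[\phi(X)\otimes\phi(X)]\Big\|=o(\sqrt n)\,O_p(n^{-1/2})\pto0.
\]
Finally, $\int\hat U^2dP_X\pto t$ by Theorem \ref{Tmain}(b) and the triangle inequality in $L^2(P_X)$.
\end{proof}

\restate{Theorem \ref{Tu}}{If $k^r$ is bounded and universal, $\lambda_m\to0$ and $\sqrt m\,\lambda_m\to\infty$, then $\|\hat F-F\|_{Q^r}\pto0$.}
\begin{proof}
In Section \ref{Sridge}, take the input space $\cX^r$, the kernel $k^r$, the output space $\cH=\mathbb{R}$ and the data $(X_I,h(Y_I))$. The map $A\mapsto A\phi$ is then an isometry from $\HS(\cH_{k^r},\mathbb{R})$ onto $\cH_{k^r}$. By \eqref{Emin}, $\hat A$ is the unique minimiser of $J$, so $\hat F=\hat A\phi$. Apply Corollary \ref{Cridge} with $S_i=(X_i,Y_i)$.
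\end{proof}

\end{document}
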